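# The Optimal Rate of Boosting with Branching Programs under Weak Index Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mansour and McAllester showed that if every subset of a training set can be split so that its index drops by a fixed fraction $\gamma$, then a branching program with $O(\ln^2(1/\varepsilon))$ nodes reaches training error $\varepsilon$. They asked whether this bound is best possible. We show that it is, under this same hypothesis, which concerns unweighted subsets and is weaker than weak learning for all distributions. For the index $2\sqrt{q(1-q)}$ and $\gamma\le1/4$, we construct instances on which every classifier with error $\varepsilon$ depends on $\Omega(\gamma^{-1}\ln^2(1/\varepsilon))$ distinct predicates. We prove that this number of predicates always suffices, up to a factor $O(\ln^3(1/\gamma))$. For each fixed $\gamma\le1/4$, we also determine the optimal program size, up to a constant factor, for every symmetric concave index. It is $\Theta(\ln(1/\varepsilon))$ for the Gini index and $\Theta(\ln(1/\varepsilon)\ln\ln(1/\varepsilon))$ for entropy.

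## 1. INTRODUCTION

A boosting algorithm that grows a decision tree never reweights an example. It only asks for a good split of the set of examples that reach a node, where splits are judged by an index function $I$. Kearns and Mansour [KM99] proved that weak learning with advantage $\delta$ supplies splits that reduce the square root index $2\sqrt{q(1-q)}$ by a fraction $\Omega(\delta^2)$.

Mansour and McAllester [MM02] took this consequence as their assumption, the $\gamma$-weak index reduction hypothesis. By merging nodes they obtained a branching program $T$ with training error $\exp(-\Omega(\gamma\sqrt{|T|}))$. They left open whether the bound can be improved. The later branching program boosters of Kalai and Servedio [KS05] and Long and Servedio [LS05] also have size bounds quadratic in $\ln(1/\varepsilon)$.

The answer depends on which assumption is made. If weak learning holds for all distributions, a majority of $O(\delta^{-2}\ln(1/\varepsilon))$ predicates suffices [Fre95], and majority has branching programs of nearly linear size [ST97]. No quadratic lower bound is possible in that setting. The lower bounds for general boosting that we know of, such as those in [Fre95, BHKT24], establish the factor $\delta^{-2}$ and are at most linear in $\ln(1/\varepsilon)$. The main theorem of [MM02], however, assumes only index reduction on sets of examples, and that is the assumption we study.

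We show that under this assumption the square root in the exponent cannot be removed. The lower bound counts distinct predicates. It therefore applies to every branching program, however it is found and however often it rereads a predicate, and equally to votes and circuits.

The construction extends to every symmetric concave index, and a variant of the algorithm of [MM02] matches it. For fixed $\gamma\le1/4$, the three standard indices give the following worst-case rates.

| Index in the hypothesis | Optimal size for error $\varepsilon$ | Optimal error for size $s$ |
|---|---|---|
| Gini | $\Theta(\ln(1/\varepsilon))$ | $e^{-\Theta(s)}$ |
| Entropy | $\Theta(\ln(1/\varepsilon)\ln\ln(1/\varepsilon))$ | $e^{-\Theta(s/\ln s)}$ |
| Square root | $\Theta(\ln^2(1/\varepsilon))$ | $e^{-\Theta(\sqrt s)}$ |

Each row makes a different assumption, so the table does not rank the indices as splitting heuristics.

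Our lower bound is proportional to $1/\gamma$, while the algorithm has size proportional to $1/\gamma^2$. For the square root index we show that $1/\gamma$ is the correct dependence for the number of predicates, up to logarithms. The natural approach is to replace weights by random subsets, as in Impagliazzo's passage from hard-core measures to hard-core sets [Imp95]. That step uses a union bound over the predicates, and it fails for a large class, because a predicate may fit the random choices themselves. We show that a class able to do this can also be made to transmit information to individual examples, which leads to a classifier by another route.

Section 2 gives the definitions. Section 3 proves the lower bound and Section 4 gives the matching algorithm. Section 5 treats the dependence on $\gamma$, and Section 6 lists open problems.

## 2. PRELIMINARIES

### 2.1. Learning Model

A training set is a finite set $S$ of examples, each with a label $y(x)\in\{+1,-1\}$. A set of examples is *pure* if its labels all agree. We let $\mathcal H$ be a class of $\{0,1\}$-valued predicates. The error of a classifier is the fraction of $S$ that it mislabels.

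Throughout, $0<\gamma\le1/4$, $0<\varepsilon\le1/8$ and $\ell=\lceil\log(1/\varepsilon)\rceil$, where $\log$ has base 2. From here on, all implied constants are absolute.

### 2.2. Branching Programs

An $\mathcal H$-BP is a rooted directed acyclic graph in which every internal node tests a predicate of $\mathcal H$ and has one outgoing edge for each answer. An example receives the label of the leaf that it reaches. The size is the number of nodes.

A classifier *uses $k$ predicates* if it is an arbitrary function of $h_1(x),\dots,h_k(x)$ for some $h_1,\dots,h_k\in\mathcal H$. An $\mathcal H$-BP of size $k$ uses at most $k$ predicates.

### 2.3. The Weak Index Reduction Hypothesis

By an *index* we mean a continuous concave function $I$ on $[0,1]$ with $I(q)=I(1-q)$, $I(0)=0$ and $I(1/2)=1$. Examples are the Gini index $4q(1-q)$, the binary entropy, and the square root index. Define
$$\Phi(a,b)=(a+b)\,I\Big(\frac a{a+b}\Big),\qquad \Phi(0,0)=0.$$
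This function is symmetric, concave, homogeneous of degree one, and nondecreasing in each argument. It satisfies $2\min(a,b)\le\Phi(a,b)\le a+b$. For a set $W$ with $a$ positive and $b$ negative examples we write $\Phi(W)=\Phi(a,b)$. We identify a predicate with the set on which it equals 1.

**Definition 1** [MM02]. The class $\mathcal H$ satisfies the *$\gamma$-weak index reduction hypothesis* for $I$ on $S$ if for every $W\subseteq S$ there is an $h\in\mathcal H$ with
$$\Phi(W\cap h)+\Phi(W\setminus h)\le(1-\gamma)\Phi(W).$$

In [MM02], $W$ ranges over the finite sets of examples from the instance space. In our lower bound $S$ is the whole instance space, so the two versions agree.

### 2.4. Breakpoints of an Index

For $r>0$ let $\varphi(r)=\Phi(1,r)$ and $\psi(r)=\Phi(1/r,1)=\varphi(r)/r$, so that
$$\Phi(a,b)=a\,\varphi(b/a)=b\,\psi(b/a).$$
The function $\varphi$ is nondecreasing. The function $\psi$ is nonincreasing and tends to 0.

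**Definition 2.** The *breakpoints* of $I$ start with $r_0=1$. The breakpoint $r_{i+1}$ is the least $r>r_i$ with
$$\varphi(r)\ge2\varphi(r_i)\quad\text{and}\quad\psi(r)\le\psi(r_i)/2.$$
If there is no such $r$, the sequence ends. Let $m(t)$ be the number of breakpoints that are at most $2^t$, and let
$$N(n)=\sum_{t=0}^n m(t).$$

Note that $r_{i+1}\ge4r_i$. Such sequences are a standard way to discretize concave functions in interpolation theory [BK91]. We will show that $N(\ell)$ determines the optimal size.

**Lemma 2.1.** *For integers $n,d\ge0$ we have $N(n)\ge n+1$ and $\sqrt{N(n+d)}\le\sqrt{N(n)}+d$. As $n$ grows, $N(n)$ is $\Theta(n)$ for the Gini index, $\Theta(n\log n)$ for entropy, and $\Theta(n^2)$ for the square root index.*

*Proof.* We have $m(0)=1$ and $m(t)\le m(t+1)\le m(t)+1$. Hence $N(n)\ge n+1$ and $N(n)\ge m(n)^2/2$. It follows that
$$N(n+d)\le N(n)+d\,m(n)+d^2\le\big(\sqrt{N(n)}+d\big)^2.$$

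For the Gini index, $\varphi(r)=4r/(1+r)<2\varphi(1)$, so $m(t)=1$. For the square root index, $\varphi(r)=2\sqrt r$, so $r_i=4^i$.

For entropy, $\log r+1\le\varphi(r)\le\log r+3$ when $r\ge1$. These bounds give $r_{i+1}\le64r_i^2$ and $\log r_i+3\ge\varphi(r_i)\ge2^{i+1}$. Hence $m(t)=\Theta(\log(t+2))$. ∎

## 3. A LOWER BOUND FOR BOOSTING USING BRANCHING PROGRAMS

Fix an index and integers $n\ge0$ and $M\ge1$. The training set $S$ is a disjoint union of *cells*. For every pair $i,j\ge0$ with $2^jr_i\le2^n$, it has $M$ cells of *rank* $i$, each with $2^j$ positive and $2^j\lfloor r_i\rfloor$ negative examples. Thus there are $MN(n)$ cells, each of size at most $2^{n+1}$.

The predicates will be those that are close to constant on the cells. For a predicate $h$, a cell $c$ and $v\in\{0,1\}$, add the fraction of the positives of $c$ on which $h\ne v$ to the fraction of its negatives on which $h\ne v$. The smaller of the two resulting sums is the *cost* of $h$ in $c$, and a value $v$ attaining it is the *default* of $h$ in $c$. The cost in one cell is at most 1. Let $\mathcal H_K$ consist of all predicates whose total cost over the cells is at most $K$.

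We first show that few such predicates accomplish little.

**Lemma 3.1.** *A classifier that uses $k\le MN(n)/(2K)$ predicates of $\mathcal H_K$ has error at least $2^{-n-2}$.*

*Proof.* The costs of the $k$ predicates add up to 1 or more in at most $kK$ cells. Every other cell contains a positive and a negative example on which all $k$ predicates take their defaults. The classifier errs on one of the two. It therefore makes at least $MN(n)/2$ errors among at most $MN(n)2^{n+1}$ examples. ∎

Next we show that every set has a good split of small cost. The idea is that $W$ can occupy only a small total fraction of the cells that are large compared with $W$, so it is cheap to label $W$ correctly there. The other cells have geometrically decreasing sizes, and well chosen defaults suffice for them.

For a set $W$ with $a>0$ positives and $b>0$ negatives, concavity and homogeneity give a linear function $\Lambda(a',b')=\alpha a'+\beta b'$ with
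$$\alpha,\beta\ge0,\qquad \Lambda\ge\Phi,\qquad \alpha a+\beta b=\Phi(W). \tag{1}$$

**Lemma 3.2.** *For every $W\subseteq S$ there is a $g\in\mathcal H_{320M}$ with $\Phi(W\cap g)+\Phi(W\setminus g)\le\frac34\Phi(W)$.*

*Proof.* We may assume that $W$ has $a>0$ positives and $b>0$ negatives. Put $\theta=1/(160M)$.

In a cell with at least $\theta a$ positives, let $g$ be 1 exactly on the positives of $W$. In any other cell with at least $\theta b$ negatives, let $g$ be 0 exactly on the negatives of $W$. In these cells $g$ labels $W$ correctly, at total cost at most $a/(\theta a)+b/(\theta b)=320M$.

Call the remaining cells *small*. We make $g$ constant on each of them, which costs nothing. A small cell of rank $i$ has $2^j<2\theta\min(a,b/r_i)$ positives. Summing over $j$ and over the $M$ copies, the small cells of rank $i$ contain at most
$$\tfrac1{40}\min(a,b/r_i)\ \text{ positives}\quad\text{and}\quad\tfrac1{40}\min(ar_i,b)\ \text{ negatives}. \tag{2}$$

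Let $e_+$ count the positives of $W$ with $g=0$, and let $e_-$ count its negatives with $g=1$. Then
$$\Phi(W\cap g)+\Phi(W\setminus g)\le\Phi(a,e_-)+\Phi(e_+,b).$$
Let $u$ be the number of breakpoints that are at most $b/a$, and take $\alpha,\beta$ from (1).

*Case $\alpha a\ge\beta b$.* Set $g=1$ on the small cells of rank less than $u-3$, and $g=0$ on the other small cells. By (2),
$$e_+\le\frac1{40}\Big(3a+\sum_{i\ge u}\frac b{r_i}\Big)\le\frac a8 .$$
So $\Phi(e_+,b)\le\alpha a/8+\beta b\le\frac58\Phi(W)$. If $u\le3$ then $e_-=0$. Otherwise (2) gives $e_-\le ar_{u-4}$, and
$$\Phi(a,e_-)\le a\varphi(r_{u-4})\le a\varphi(r_{u-1})/8\le\Phi(W)/8.$$

*Case $\alpha a<\beta b$.* Set $g=1$ on the small cells of rank less than $u+3$, and $g=0$ on the other small cells. By (2),
$$e_-\le\frac1{40}\Big(3b+\sum_{i<u}ar_i\Big)\le\frac b8 .$$
So $\Phi(a,e_-)\le\alpha a+\beta b/8\le\frac58\Phi(W)$. If $r_{u+3}$ does not exist then $e_+=0$. Otherwise $e_+\le b/r_{u+3}$, and
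$$\Phi(e_+,b)\le b\psi(r_{u+3})\le b\psi(r_u)/8\le\Phi(W)/8.$$

In both cases the two terms add up to at most $\frac34\Phi(W)$. ∎

Cutting $g$ into pieces trades reduction for cost.

**Lemma 3.3.** *The class $\mathcal H_1$ satisfies the $\frac1{5200M}$-weak index reduction hypothesis on $S$.*

*Proof.* Let $W$ be impure, take $\Lambda$ from (1), and put $G=\Lambda-\Phi$. The function $G$ is nonnegative. It is convex and homogeneous, hence subadditive over disjoint sets. For every predicate $h$,
$$\Phi(W)-\Phi(W\cap h)-\Phi(W\setminus h)=G(W\cap h)+G(W\setminus h). \tag{3}$$
Take $g$ from Lemma 3.2. Complementing $g$ preserves its cost, so by (3) we may assume $G(W\cap g)\ge\Phi(W)/8$.

Start with each cell in its own group, and merge two groups whenever $g$ has cost at most 1 on their union. At the end at most one group has cost $1/2$ or less, so there are at most $641M$ groups. For each group, the predicate that equals $g$ on the group and 0 elsewhere lies in $\mathcal H_1$. These predicates partition $g$. By subadditivity one of them, $h$, has $G(W\cap h)\ge\Phi(W)/(8\cdot641M)$. Now apply (3) to $h$. ∎

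**Theorem 3.4.** *For every index $I$, every $\gamma\le1/4$ and every $\varepsilon\le1/8$, there are $S$ and $\mathcal H$ satisfying the $\gamma$-weak index reduction hypothesis such that every classifier with error at most $\varepsilon$ uses $\Omega(N(\ell)/\gamma)$ predicates. In particular, for the square root index every $\mathcal H$-BP with error at most $\varepsilon$ has size*
$$\Omega\big(\gamma^{-1}\ln^2(1/\varepsilon)\big).$$

*Proof.* Take $n=\lfloor\log(1/\varepsilon)\rfloor-3$, so that $2^{-n-2}>\varepsilon$. By Lemma 2.1, $N(n)=\Omega(N(\ell))$.

If $\gamma\le1/5200$, take $M=\lfloor1/(5200\gamma)\rfloor$ and $K=1$, and use Lemma 3.3. Otherwise take $M=1$ and $K=320$, and use Lemma 3.2. In both cases $\mathcal H_K$ satisfies the hypothesis and $M/K=\Omega(1/\gamma)$. Lemma 3.1 completes the proof. ∎

The example also shows how far index reduction is from weak learning. Choose a cell uniformly, then a label uniformly, then a uniform example of that cell with that label. Under this distribution every predicate of $\mathcal H_K$ has advantage at most $K/(2MN(n))$, which tends to 0 as $n$ grows while $\gamma$ stays fixed.

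## 4. A MATCHING BOOSTING ALGORITHM

We use the split and merge method of [MM02], with buckets fitted to the breakpoints. In addition, nearly pure sets are either made to wait or sent to a leaf. In this section all counts are divided by $|S|$.

The *ratio* of an impure set is its majority count divided by its minority count. In a tie we call the positive label the majority. *Zone $i$* is the range of ratios $[r_i,r_{i+1})$, or $[r_i,\infty)$ if $r_i$ is the last breakpoint.

**Lemma 4.1.** *Each zone can be divided into $O(1/\gamma)$ intervals, called buckets, with the following property. If disjoint impure sets $W_1,\dots,W_k$ have the same majority label and their ratios lie in one bucket, then*
$$\Phi\Big(\bigcup_jW_j\Big)\le\Big(1+\frac\gamma2\Big)\sum_j\Phi(W_j).$$

*Proof.* One of $\varphi$ and $\psi$ varies by a factor of at most 2 on the zone. If $r_{i+1}$ exists, this follows from its minimality and from continuity. If it does not, then $\varphi<2\varphi(r_i)$ throughout, because $\psi$ tends to 0.

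Divide the zone into $O(1/\gamma)$ intervals on which this monotone function varies by a factor of at most $1+\gamma/2$. Minority and majority counts both add under the union, so the ratio of the union stays in the bucket. The claim follows, since $\Phi$ equals the minority count times $\varphi$ of the ratio, and also the majority count times $\psi$ of the ratio. ∎

A *piece* is the nonempty set of examples on an edge whose destination has not yet been chosen. Initially the only piece is $S$, whose destination will be the root. Let $V$ denote the sum of $\Phi$ over the current pieces. Let $n$ be the least positive integer with $(n+1)2^{-n}\le\varepsilon$. The program has two leaves, one for each label.

**Algorithm.**

1. While $V>2^{-n}$, let the *phase* $t$ be the integer with $2^{-t-1}<V\le2^{-t}$, and do one of the following.
   - (a) If some piece is pure, or lies in a zone $i$ with $\varphi(r_i)\ge2^{n-t}$, send it to the leaf of its majority label.
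   - (b) Otherwise, group the pieces in zones $i$ with $\psi(r_i)\ge2^{-t-2}$ by majority label and bucket. Send each group to one new node, and split that node with a predicate given by Definition 1. The other pieces wait.
2. Send each remaining piece to the leaf of its majority label. Send edges that carry no examples to either leaf.

**Lemma 4.2.** *Step 1(b) multiplies $V$ by at most $1-\gamma/4$. The final program has error at most $\varepsilon$.*

*Proof.* A waiting piece has $\Phi$ at most $2^{-t-2}$ times its majority count. The waiting pieces therefore contribute less than $V/2$. By Lemma 4.1, the contribution of the other pieces is multiplied by at most $(1+\gamma/2)(1-\gamma)\le1-\gamma/2$. This proves the first claim.

Thus $V$ never increases, and the pieces removed by step 1(a) in phase $t$ have total $\Phi$ at most $2^{-t}$. Their minority counts add up to at most $2^{-t}/2^{n-t}=2^{-n}$. There are at most $n$ phases, since $V\le1$. Step 2 adds error at most $2^{-n}$. ∎

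**Theorem 4.3.** *For every index $I$, if $\mathcal H$ satisfies the $\gamma$-weak index reduction hypothesis on $S$, then the algorithm builds an $\mathcal H$-BP with error at most $\varepsilon$ and size $O(N(\ell)/\gamma^2)$.*

*Proof.* Step 1(b) runs $O(1/\gamma)$ times in a phase, and each time it creates $O(1/\gamma)$ nodes for each zone that it uses. It uses zone $i$ in phase $t$ only if
$$\log(1/\psi(r_i))-2\le t<n-\log\varphi(r_i).$$
When nonempty, this interval has length $n+2-\log r_i$. The number of such phases is therefore at most the number of $t'\in\{0,\dots,n+2\}$ with $r_i\le2^{t'}$. Summing over $i$ gives $N(n+2)$. Since $n=\ell+O(\log\ell)$, Lemma 2.1 gives $N(n+2)=O(N(\ell))$. ∎

Theorems 3.4 and 4.3, with Lemma 2.1, give the table in the introduction.

## 5. THE DEPENDENCE ON $\gamma$

In this section $I$ is the square root index and $\mathcal H$ is any class satisfying the $\gamma$-weak index reduction hypothesis on $S$. We show that the number of predicates in Theorem 3.4 is optimal up to a factor $O(\ln^3(1/\gamma))$.

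Fix a nonempty set $A$ of positives and a nonempty set $B$ of negatives. Write $F[X]$ for the average of a function $F$ over a set $X$, and put $\mu(F)=F[A]+F[B]$. Our aim is a Boolean function $F$ that uses few predicates and has $F[A]-F[B]$ at least a constant.

### 5.1. Sampling in Place of Reweighting

Suppose that $h$ has average $p$ on the positives of an impure set $W$ and average $q$ on its negatives. Then $h$ reduces $\Phi(W)$ by the fraction
$$\rho=\tfrac12\big(\sqrt p-\sqrt q\big)^2+\tfrac12\big(\sqrt{1-p}-\sqrt{1-q}\big)^2.$$
If $p+q\le1$, the first square is at least the second and at most $(p-q)^2/(p+q)$. By symmetry under complementation, for all $p\ne q$,
$$\frac{(p-q)^2}4\le\rho\le\frac{(p-q)^2}{\min(p+q,\,2-p-q)}\le|p-q|. \tag{4}$$

For each impure $W\subseteq A\cup B$, fix an $h\in\mathcal H$ with $\rho\ge\gamma$, and define on $A\cup B$
$$u_W=\gamma\,\frac{h-(p+q)/2}{p-q}.$$
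The averages of $(h-(p+q)/2)^2$ on the two classes of $W$ add up to $(p+q)(2-p-q)/2$. So (4) gives
$$|u_W|\le1,\qquad\mu(1_W\,y\,u_W)=\frac\gamma2\,\mu(1_W),\qquad\mu(1_W\,u_W^2)\le\gamma. \tag{5}$$
For pure or empty $W$, put $u_W=0$.

Let $C$ be a sufficiently large absolute constant, and set
$$\lambda=C\ln(1/\gamma),\qquad K=40\lambda,\qquad\tau=\frac1{64K},\qquad R=\Big\lceil\frac{448}{\tau\gamma}\Big\rceil,\qquad c_0=\frac1{400}.$$
Thus $R=O(\gamma^{-1}\ln(1/\gamma))$. Define
$$\zeta_W^\pm=\pm\tau u_W-K\tau^2u_W^2.$$
These functions use one predicate. They satisfy $|\zeta_W^\pm|\le2\tau|u_W|$ and $\lambda|\zeta_W^\pm|\le1/2$.

To *draw $W$ from* a weight function $w:A\cup B\to[0,1]$ means to include each $x$ independently with probability $w(x)$. The next lemma says that either boosting by such draws succeeds, or the predicates respond to whether individual examples were drawn.

**Lemma 5.1.** *At least one of the following holds.*

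1. *Some Boolean $F$ uses at most $R$ predicates and has $F[A]-F[B]\ge1/64$.*
2. *After possibly exchanging the two labels, there are weight functions $w_1,\dots,w_R$ and a set $U\subseteq A$ with $|U|\ge|A|/800$ such that each $x\in U$ has a time $t(x)\le R$ with*
$$\sum_{t\le t(x)}\Big(\operatorname{Cov}\big(1_{W_t}(x),\zeta^+_{W_t}(x)\big)-2\lambda\,\mathbb E\,\zeta^+_{W_t}(x)^2\Big)\ge c_0, \tag{6}$$
*where $W_t$ is drawn from $w_t$.*

*Proof.* We run a random process. Each example has a score $g(x)$ and a signal $s(x)$, both initially 0. The example is *live* while $|g(x)|<1$ and $s(x)<1$. After that it is *retired*, and both values stay fixed. The process stops when at least half of $A$ or at least half of $B$ is retired.

In each round, set $w(x)=\frac12-\frac14y(x)g(x)\in[\frac14,\frac34]$ for live $x$, and $w(x)=0$ otherwise. Draw $W$ from $w$, and write $u=u_W$ and $\zeta(x)=\zeta_W^{y(x)}(x)$. For each live $x$, make the updates
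$$\Delta g(x)=\tau u(x),\qquad\Delta s(x)=\operatorname{Cov}(1_W(x),\zeta(x))-2\lambda\,\mathbb E\,\zeta(x)^2.$$
The expectations are over the current draw, given the past. We always have $|g|\le2$ and $s\le2$.

Let $\Psi=yg/2-g^2/8$. At a live example, $\Delta\Psi=wy\tau u-\tau^2u^2/8$, so
$$w\zeta\le\Delta\Psi-\Big(\frac K4-\frac18\Big)\tau^2u^2\le\Delta\Psi-2\lambda\zeta^2.$$
Since $\mathbb E[1_W\zeta]=w\,\mathbb E\zeta+\operatorname{Cov}(1_W,\zeta)$, we obtain $\mathbb E[1_W\zeta]\le\mathbb E\,\Delta(\Psi+s)$.

Before the process stops, $W$ contains an expected fraction at least $1/8$ of each class, and it independently meets the other class with probability at least $1/4$. By (5),
$$\mathbb E\,\Delta\mu(\Psi+s)\ge\mathbb E\,\mu(1_W\zeta)\ge\frac{\tau\gamma}{32}-K\tau^2\gamma=\frac{\tau\gamma}{64}.$$
The quantity $\mu(\Psi+s)$ is bounded above and has bounded increments. Hence the number $L$ of rounds has finite expectation, and at the end $\mathbb E\,\mu(\Psi+s)\ge\frac{\tau\gamma}{64}\mathbb EL$. Fix a run in which $\mu(\Psi+s)\ge\frac{\tau\gamma}{64}L$.

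Put $s_+=\max(s,0)$. The stopping rule gives $\mu(g^2)+\mu(s_+)\ge1/2$. Therefore
$$\tfrac12\mu(yg)+\tfrac98\mu(s_+)\ge\tfrac1{16}+\tfrac{\tau\gamma}{64}L.$$
The left side is less than 7, so $L\le R$.

Let $\tilde g(x)$ be the running sum of the values $\tau u(x)$ in this run, stopped only when its absolute value reaches 1 or the run ends. This function uses at most $R$ predicates and takes values in $[-2,2]$. It equals $g$ except where $s\ge1$, so $\mu(yg)\le\mu(y\tilde g)+4\mu(s_+)$. It follows that $\mu(y\tilde g)\ge1/16$ or $\mu(s_+)\ge1/100$.

In the first case, comparing $\tilde g$ with a uniform threshold in $[-2,2]$ gives alternative 1 in expectation, and hence for some threshold.

In the second case we may assume $s_+[A]\ge1/200$, since exchanging the labels exchanges $\zeta^+$ and $\zeta^-$. As $s\le2$, at least $|A|/800$ examples of $A$ have $s\ge c_0$. Take the weight functions of the run, padded with zero functions, and let $t(x)$ be the last round in which $x$ was updated. ∎

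### 5.2. Transmitting Colors

Assume from now on that alternative 2 holds. We give some positive examples random colors and let them influence the draws. Every example will then recover a short list of colors from the values of the predicates.

For $z\in\{\pm1\}^A$, we draw $W$ from $w$ *with input $z$* by changing the inclusion probability of each $x\in A$ to
$$w(x)+w(x)(1-w(x))\,z(x).$$
If $z$ is uniform, this is an ordinary draw from $w$. For a real function $Z$ of $W$ and a set $J\subseteq A$, put $\hat Z(J)=\mathbb E[Z\,z_J]$, where $z$ is uniform and $z_J=\prod_{x\in J}z(x)$. Then
$$\hat Z(\{x\})=\operatorname{Cov}(1_W(x),Z),\qquad\sum_J4^{|J|}\hat Z(J)^2\le\mathbb EZ^2. \tag{7}$$
To see this, expand $Z$ in the orthonormal basis of products of the variables $(1_W(x)-w(x))/\sqrt{w(x)(1-w(x))}$ with $0<w(x)<1$. Given $z$, these variables are independent. Their means are $\sqrt{w(x)(1-w(x))}\,z(x)$ for $x\in A$ and 0 for $x\in B$, and $w(1-w)\le1/4$.

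We also use Bonami's inequality [OD14, Chapter 9]. For independent uniform signs $\xi$ and real coefficients $a_J$, it states that
$$\mathbb E\Big(\sum_Ja_J\xi_J\Big)^4\le\Big(\sum_J3^{|J|}a_J^2\Big)^2. \tag{8}$$

Set $\eta=10^{-5}$, $D=2R^7$ and $Q=R^{29}$. Given a set $V\subseteq U$ and a function $\kappa$ that assigns a *name* to each example of $A\cup B$, consider the following experiment. All its random choices are independent.

1. Give each $x\in V$ a uniform color $c(x)\in\{1,\dots,Q\}$ and a uniform sign $\xi(x)$.
2. For each $t\le R$, each name $\nu$ and each color $j$, choose a uniform sign $\sigma_t(\nu,j)$.
3. Set $z_t(x)=\xi(x)\sigma_t(\kappa(x),c(x))$ for $x\in V$, and let $z_t(x)$ be a fresh uniform sign for $x\in A\setminus V$. Draw $W_t$ from $w_t$ with input $z_t$, and put $\zeta_t=\zeta^+_{W_t}$.
4. Put the color $j$ on the *list* of an example $x$ if, for some sign $o$ and some $t'\le R$,
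$$\sum_{t\le t'}\big(o\,\sigma_t(\kappa(x),j)\,\zeta_t(x)-\lambda\zeta_t(x)^2\big)\ge c_0/2.$$

For a fixed outcome, the list of $x$ is a function of $\kappa(x)$ and the values of at most $R$ predicates at $x$. The analysis attaches to each example a small set of influential coordinates, an idea familiar from dictatorship tests [KKMO07].

**Lemma 5.2.** *There are sets $\Gamma(x)\subseteq A$ of size at most $D$, one for each $x\in A\cup B$, such that the following hold for all $V$ and $\kappa$.*

(i) *For each $x\in V$, with probability at least $1-\eta$, the list of $x$ contains $c(x)$.*

(ii) *For each $x\in A\cup B$, with probability at least $1-\eta$, every color on the list of $x$ is the color of some $x'\in\Gamma(x)\cap V$ with $\kappa(x')=\kappa(x)$.*

*Proof.* Fix $x$. Let $a_t(J)$ be the coefficient $\hat Z(J)$ of $Z=\zeta^+_W(x)$ for the weights $w_t$. Define
$$\omega(x')=\sum_t\sum_{J\ni x'}3^{|J|}a_t(J)^2,\qquad\Gamma(x)=\{x'\in A:\omega(x')\ge R^{-6}\}.$$
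Since $k3^k\le2\cdot4^k$, (7) gives $\sum_{x'}\omega(x')\le2R$. Hence $|\Gamma(x)|\le D$. We call $(\kappa(x'),c(x'))$ the *tag* of $x'\in V$.

(i) Take $j=c(x)$, $o=\xi(x)$ and $t'=t(x)$. The terms in step 4 become
$$Y_t=z_t(x)\zeta_t(x)-\lambda\zeta_t(x)^2.$$
Let $Y=\sum_{t\le t(x)}Y_t$ and $v=\sum_{t\le t(x)}\mathbb E\,\zeta_t(x)^2$. Each $z_t$ is uniform, so (6) and (7) give $\mathbb EY\ge c_0+\lambda v$. Also $\sum_{t\le t(x)}\operatorname{Var}Y_t\le4v$.

Call $J$ *even* if $J\subseteq V$ and every tag occurs in $J$ an even number of times. Expanding in the inputs and averaging over the signs gives, for $t_1\ne t_2$,
$$\operatorname{Cov}(Y_{t_1},Y_{t_2})=\sum_{J\ne\emptyset}\Pr[J\text{ is even}]\,\hat Y_{t_1}(J)\,\hat Y_{t_2}(J),$$
where $\hat Y_t(J)=\mathbb E[Y_t\,(z_t)_J]$. A nonempty $J$ is even with probability at most $|J|/Q$, since a fixed member must share its color with another member.

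Now $\hat Y_t(J)$ is $a_t(J\triangle\{x\})$ minus the coefficient of $\lambda\zeta_t(x)^2$ at $J$. Applying (7) to both terms gives $\sum_J|J|\hat Y_t(J)^2=O(1)$. By the Cauchy–Schwarz inequality each covariance is $O(1/Q)$. Chebyshev's inequality then gives
$$\Pr[Y<c_0/2]\le\frac{4v+O(R^2/Q)}{(c_0/2+\lambda v)^2}\le\frac2{c_0\lambda}+O(R^2/Q).$$
This is at most $\eta$ for large $C$.

(ii) Call a color *foreign* if no $x'\in\Gamma(x)\cap V$ with $\kappa(x')=\kappa(x)$ has that color. Given $c$ and $\xi$, the rounds are independent, and
$$e_{t,j}:=\mathbb E\big[\sigma_t(\kappa(x),j)\,\zeta_t(x)\mid c,\xi\big]=\sum_Ja_t(J)\,\xi_J.$$
The sum is over those $J\subseteq V$ in which $(\kappa(x),j)$ is the one tag that occurs an odd number of times. If $j$ is foreign, each such $J$ contains an example of color $j$ outside $\Gamma(x)$.

Let $\omega_j$ be the sum of $\omega$ over the examples of color $j$ outside $\Gamma(x)$. By (8), $\sum_t\mathbb E_\xi\,e_{t,j}^4\le\omega_j^2$ for foreign $j$. Moreover,
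$$\mathbb E_c\sum_j\omega_j^2\le2R\cdot R^{-6}+(2R)^2/Q=O(R^{-5}).$$
By Markov's inequality, except with probability $O(1/R)$, we have $|e_{t,j}|\le c_0/(4R)$ for all $t$ and all foreign $j$.

Fix such $c$ and $\xi$, a foreign color $j$ and a sign $o$. Put $X_t=o\,\sigma_t(\kappa(x),j)\zeta_t(x)$. Since $e^{b-b^2}\le1+b$ for $|b|\le1/2$,
$$\mathbb E\exp(\lambda X_t-\lambda^2X_t^2)\le\exp\big(\lambda c_0/(4R)\big).$$
By the maximal inequality for nonnegative supermartingales, the sum in step 4 ever reaches $c_0/2$ with probability at most $e^{-\lambda c_0/4}$. The total failure probability is thus at most $O(1/R)+2Qe^{-\lambda c_0/4}$. Since $Q=O(\lambda/\gamma)^{29}$ and $1/\gamma=e^{\lambda/C}$, this is at most $\eta$ for large $C$. ∎

### 5.3. Separating the Two Classes

We would like to accept exactly the examples with nonempty lists. For this, most negatives $x$ must have a name different from those of the positives in $\Gamma(x)\cap V$. We build the names in two steps. The second step counts unseparated pairs, as in the graph separation booster of Alon, Gonen, Hazan and Moran [AGHM23]. The first step forms small blocks, which keeps the cost of the second independent of $|S|$.

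**Lemma 5.3.** *Some Boolean $F$ uses $O(\gamma^{-1}\ln^3(1/\gamma))$ predicates and has $F[A]-F[B]\ge1/1000$.*

*Proof.* We may assume alternative 2 of Lemma 5.1.

*Forming blocks.* Remove from $U$ every example that belongs to $\Gamma(x)$ for more than $D/\eta$ examples $x\in A$. This removes at most $\eta|A|$ examples. Call the rest $V_1$, and run the experiment with $V=V_1$ and a constant name.

Call $x\in V_1\cup B$ *good* if

- the event in (ii) holds for $x$, and so does the event in (i) when $x\in V_1$; and
- the members of $V_1$ in $\Gamma(x)\cup\bigcup_{x'\in\Gamma(x)}\Gamma(x')$ have distinct colors.

The second condition fails with probability at most $2D^4/Q=32/R\le\eta$. So we can fix an outcome in which the examples of $V_1\cup B$ that are not good have $\mu$-measure at most $6\eta$.

Let $\kappa_1(x)$ be the least color on the list of $x$, or a special symbol if the list is empty. A good example $x$ with a nonempty list has a *leader*, the unique member of $\Gamma(x)\cap V_1$ with color $\kappa_1(x)$. In particular, every good member of $V_1$ has one. The good examples with a given leader form a *block*. By the choice of $V_1$, a block has at most $D/\eta$ positives.

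Discard the blocks with more than $D|B|/(\eta^2|A|)$ negatives. There are at most $\eta^2|A|/D$ of them, and they contain at most $\eta|A|$ positives. Let $V_2$ be the set of positives in the remaining blocks. Then $|V_2|\ge(1/800-8\eta)|A|$.

*Splitting blocks.* We refine the remaining blocks into *parts*, splitting every part by each predicate that we choose. Call a part *heavy* if it has at least one positive and at least $\eta|B|/|A|$ negatives. A subset of a part that is not heavy is not heavy. Let $P$ count the pairs of a positive and a negative that lie in the same heavy part. Initially $P\le D|B|/\eta$.

Round the two label counts of each heavy part down to powers of 2. Only $O(\log^2D)$ pairs $(a,b)$ of rounded counts can occur. Choose the pair whose parts contribute most to $P$, and select $a$ positives and $b$ negatives from each of these parts. The selected examples form $\Omega(P/\log^2D)$ pairs within parts. A uniformly chosen such pair has a uniform selected positive at one end and a uniform selected negative at the other.

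By the hypothesis and (4), some predicate has $|p-q|\ge\gamma$ on the selected set. It separates at least a $\gamma$ fraction of the selected pairs, so it multiplies $P$ by at most $1-\Omega(\gamma/\log^2D)$. After $O(\gamma^{-1}\log^3D)$ such steps, $P\le\eta|B|$.

At most $|A|$ parts contain a positive, and those that are not heavy hold at most $\eta|B|$ negatives in all. Hence at most $2\eta|B|$ negatives now share a part with a positive.

*The classifier.* Let $\kappa(x)$ consist of $\kappa_1(x)$ and the values at $x$ of the splitting predicates. Run the experiment afresh with $V=V_2$ and these names. Put $F(x)=1$ exactly when the new list of $x$ is nonempty. Then $F$ uses $2R+O(\gamma^{-1}\log^3D)$ predicates, which is within the stated bound. By (i), $\mathbb E\,F[A]\ge1/800-9\eta$.

Suppose that $x\in B$ is good, that the event in (ii) holds for it in the new experiment, and that $F(x)=1$. Then some $x'\in\Gamma(x)\cap V_2$ has $\kappa(x')=\kappa(x)$. So $x$ and $x'$ have leaders of the same color in the first experiment. Since $x$ is good, these leaders coincide. Thus $x$ and $x'$ lie in the same block, and indeed in the same part.

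It follows that $\mathbb E\,F[B]\le6\eta+\eta+2\eta$. Some outcome therefore has $F[A]-F[B]\ge1/800-18\eta\ge1/1000$. ∎

**Theorem 5.4.** *If $\mathcal H$ satisfies the $\gamma$-weak index reduction hypothesis for the square root index on $S$, then some classifier with error at most $\varepsilon$ uses*
$$O\big(\gamma^{-1}\ln^3(1/\gamma)\,\ln^2(1/\varepsilon)\big)$$
*predicates of $\mathcal H$.*

*Proof.* Let $\mathcal H'$ be the class of functions given by Lemma 5.3, over all choices of $A$ and $B$. By (4), $\mathcal H'$ satisfies the weak index reduction hypothesis with the constant parameter $1/(4\cdot10^6)$. Theorem 4.3 gives an $\mathcal H'$-BP with error at most $\varepsilon$ and $O(\ln^2(1/\varepsilon))$ nodes. Each node uses $O(\gamma^{-1}\ln^3(1/\gamma))$ predicates of $\mathcal H$. ∎

## 6. SUMMARY AND OPEN PROBLEMS

Under index reduction on unweighted sets, and for fixed $\gamma\le1/4$, the optimal size of a boosted branching program is within a constant factor of $N(\ell)$ for every symmetric concave index. For the square root index this shows that the rate in [MM02] is optimal, even among arbitrary ways of combining predicates. For that index we also determined the necessary number of predicates in both $\gamma$ and $\varepsilon$, up to a factor $O(\ln^3(1/\gamma))$.

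Three questions remain. First, we have not determined how the program size depends on $\gamma$. Theorem 5.4 counts predicates, and we do not know whether its classifier has a branching program of comparable size. For the square root index, a lower bound that improves on ours by a power of $1/\gamma$ would have to use the structure of the program.

Second, Theorem 5.4 is an existence result. Its proof averages over the predicates assigned to exponentially many sets, and it does not give an efficient learning algorithm.

Finally, the class in Section 3 shatters a whole cell, so its VC dimension is $\Omega(1/\varepsilon)$. It would be useful to know the optimal size as a function of the VC dimension as well.
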